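# ASYMPTOTIC VARIANCES OF RANK ESTIMATES WHEN INDEPENDENT ERRORS ARE ADDED

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** An error of observation is often a sum of independent components. The variance of a classical linear estimate is then the sum of the variances that the components would produce separately. Hodges and Lehmann (1963) proposed estimates of shift based on rank tests, one for each distribution $\Psi$ from which the scores may be taken. In the asymptotic variance of these estimates, the variance of the error $X$ is replaced by another functional $V(X)$, which depends on $\Psi$. We ask what remains of the addition rule: how is $V(X_1+\cdots+X_k)$ related to $V(X_1),\dots,V(X_k)$?

The functional is defined in Section 2. Throughout, the errors are assumed to have densities, and $\Psi$ to have finite variance and a density that is positive and continuous in the interior of its supporting interval. The theorems concern $V$ itself. To read $V$ as an asymptotic variance one needs in addition the usual regularity conditions of the limit theory.

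In Section 3 it is shown that for the normal scores estimate

$$V(X_1+\cdots+X_k)\ \ge\ V(X_1)+\cdots+V(X_k). \tag{1.1}$$

If $k\ge2$ and the left side is positive, equality holds only for normal errors. Stam (1959) proved the same inequality for the reciprocal of the Fisher information, which is the asymptotic variance of an efficient estimate. The normal scores estimate thus shares this property, although it is in general not efficient.

In Section 4, (1.1) is used to refine the theorem of Chernoff and Savage (1958) that $V(X)\le\sigma^2(X)$ for the normal scores. If $S_k$ is the sum of $k$ independent copies of an error $X$ with finite variance, every ratio $V(S_k)/k$ lies between these two quantities. The ratios tend to $\sigma^2(X)$ if and only if some $S_k$ has a bounded density.

The other scores are considered in Sections 5–7. In Section 5 it is shown that (1.1) fails for every nonnormal $\Psi$, even with two identically distributed components. Section 6 treats the weaker requirement that adding independent noise should never decrease $V$. This is satisfied if and only if $\Psi$ is strongly unimodal, that is, has a log-concave density. In Section 7 it is proved that for all strongly unimodal $\Psi$, (1.1) holds up to an absolute constant factor. Finally, Section 8 draws the consequences for grouping and pairing of observations.

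Among these scores, the only earlier results of this kind known to us concern the Wilcoxon scores. There $V$ is a multiple of the Rényi entropy power of order 2. Bobkov and Chistyakov (2015) obtained (1.1) for it with the factor $2/e$, and Ram and Sason (2016) improved the factor for each fixed $k$, to $27/32$ for $k=2$. Section 7 extends such an inequality to all strongly unimodal $\Psi$, with a much smaller constant.

**2. The asymptotic variance.** Let $\tau^2$ be the variance of $\Psi$, and put $J=\Psi^{-1}$ and $L=1/J'$. By our assumptions $L$ is positive and continuous on $(0,1)$. If $X$ has distribution function $F$ and density $f$, let

$$B(X)=\int\frac{f^2(x)}{L(F(x))}\,dx,\qquad V(X)=\frac{\tau^2}{B^2(X)}. \tag{2.1}$$

The integral extends over the set where $0<F<1$, and $f$ is taken to vanish elsewhere. We put $V(X)=0$ if $B(X)=\infty$. Clearly $V(cX+d)=c^2V(X)$ for $c>0$.

Consider two samples of sizes $m$ and $n$, with errors distributed as $X$, and suppose that $N=m+n\to\infty$ and $m/N\to\lambda\in(0,1)$. Under the conditions of Theorem 5 of Hodges and Lehmann (1963), their estimate $\hat\Delta$ of the shift $\Delta$ is such that $N^{1/2}(\hat\Delta-\Delta)$ is asymptotically normal with variance

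$$V(X)/[\lambda(1-\lambda)]. \tag{2.2}$$

For the difference of the sample means, $V(X)$ is replaced by $\sigma^2(X)$.

For the Wilcoxon scores $L$ is constant. For the normal scores $\tau=1$ and $L$ is the function

$$I(u)=\varphi(\Phi^{-1}(u)),\qquad I(0)=I(1)=0,$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. In this case $V(X)=\sigma^2(X)$ when $X$ is normal.

For general $\Psi$, the value of $B$ at the standard normal distribution will be denoted by $W$. Thus

$$W=\int w(z)\,dz,\qquad w(z)=\varphi^2(z)/L(\Phi(z)). \tag{2.3}$$

This number is finite. Indeed $I(u)=\int_u^1\Phi^{-1}=-\int_0^u\Phi^{-1}$, and Fubini's theorem, applied on each half of $(0,1)$, gives

$$W=\int_0^1 J'I\,du=\int_0^1[J(u)-J(\tfrac12)]\,\Phi^{-1}(u)\,du\le\tau .$$

**3. An inequality for the normal scores estimate.** In this section and the next, $L=I$. To a variable $X$ with a density we attach the positive random variable

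$$\rho_X=I(F(X))/f(X),$$

so that $B(X)=E(1/\rho_X)$. This representation was used by Gastwirth and Wolff (1968) in their proof of the Chernoff–Savage theorem. The following lemma describes the behaviour of $\rho$ under addition.

LEMMA 1. *Let $X_1,\dots,X_k$, $k\ge2$, be independent variables with densities, and let $S$ be their sum. If $a_i\ge0$ and $\sum a_i^2=1$, then*

$$\rho_S\ \ge\ E\Big(\sum a_i\rho_{X_i}\,\Big|\,S\Big)\qquad\text{a.s.} \tag{3.1}$$

*If equality holds almost surely, all the $X_i$ are normal.*

PROOF. Let $F_i,f_i$ and $H,h$ be the distribution functions and densities of $X_i$ and $S$, and put $T_i=S-X_i$. The variables $Z_i=\Phi^{-1}(F_i(X_i))$ are independent and standard normal, so that $Z=\sum a_iZ_i$ is also standard normal. Since $E(Z_i;\,X_i>x)=I(F_i(x))$, conditioning on $T_i$ gives

$$K_i(s):=E\,I(F_i(s-T_i))=E(Z_i;\,S>s).$$

For every Borel set $A$,

$$E(\rho_{X_i};\,S\in A)=E\int_{\{f_i>0\}}I(F_i(x))\,1_A(x+T_i)\,dx\ \le\ \int_AK_i(s)\,ds,$$

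and therefore

$$E(\rho_{X_i}\mid S)\le K_i(S)/h(S)\qquad\text{a.s.} \tag{3.2}$$

The event $\{S>s\}$ has probability $1-H(s)$. By the Neyman–Pearson lemma, the integral of $Z$ over an event of this probability is largest when, and only when, the event agrees almost surely with $\{Z>\Phi^{-1}(H(s))\}$. Hence

$$\sum a_iK_i(s)=E(Z;\,S>s)\le I(H(s)). \tag{3.3}$$

Relations (3.2) and (3.3) imply (3.1).

Suppose now that (3.1) is an equality almost surely. Then (3.3) is an equality for almost all $s$ with respect to $H$. We may choose countably many such $s$ for which the values $H(s)$ are dense in $(0,1)$. For each of them the events $\{H(S)>H(s)\}$ and $\{\Phi(Z)>H(s)\}$ agree almost surely. It follows that $H(S)=\Phi(Z)$ almost surely.

Let $R_i=F_i^{-1}\circ\Phi$ and $R=H^{-1}\circ\Phi$, with left-continuous inverses. Then $X_i=R_i(Z_i)$ and $S=R(Z)$ almost surely, so that

$$\sum R_i(z_i)=R\Big(\sum a_iz_i\Big) \tag{3.4}$$

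for almost all $(z_1,\dots,z_k)$. Any point can be approached from below, in all coordinates, through points at which (3.4) holds. Thus (3.4) holds everywhere.

No $a_i$ can vanish, since $R_i$ would then be constant. Setting all variables but one equal to zero shows that $R_i(z)-R_i(0)=R(a_iz)-R(0)$. By (3.4), $R-R(0)$ is then additive. Being monotone, it is linear, and so the $X_i$ are normal. ∎

THEOREM 1. *Let $X_1,\dots,X_k$, $k\ge2$, be independent variables with densities, and let $S$ be their sum. For the normal scores, $V(S)\ge\sum V(X_i)$. If $V(S)>0$, equality holds if and only if all the $X_i$ are normal.*

PROOF. We may assume that $c^2=\sum V(X_i)$ is positive. Put $a_i=1/[cB(X_i)]$, so that $\sum a_i^2=1$, and let the sums below extend over the indices with $a_i>0$. The convexity of $1/x$, used with the weights $a_i^2$, gives

$$\Big(\sum a_i\rho_{X_i}\Big)^{-1}\le\sum a_i^3/\rho_{X_i}.$$

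By Lemma 1 and Jensen's inequality for conditional expectations,

$$B(S)\le E\Big[E\Big(\sum a_i\rho_{X_i}\,\Big|\,S\Big)^{-1}\Big]\le E\Big[\Big(\sum a_i\rho_{X_i}\Big)^{-1}\Big]\le\sum a_i^3B(X_i)=\frac1c. \tag{3.5}$$

This is the asserted inequality. If $B(S)=1/c$, the first inequality in (3.5) is an equality between finite numbers. Then (3.1) is an equality almost surely, and the $X_i$ are normal. The converse is the addition rule for variances. ∎

The same argument applies to other means of $\rho$. For $p\le1$, $p\ne0$, the mean $\|\xi\|_p=(E\xi^p)^{1/p}$ of a positive variable is superadditive, by the reverse Minkowski inequality, and is not decreased by conditional expectation. Lemma 1 therefore gives $\|\rho_S\|_p\ge\sum a_i\|\rho_{X_i}\|_p$. Maximizing over the $a_i$, we obtain the following.

COROLLARY. *Under the assumptions of Theorem 1,*

$$\|\rho_S\|_p^2\ \ge\ \sum\|\rho_{X_i}\|_p^2\qquad(p\le1,\ p\ne0). \tag{3.6}$$

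Theorem 1 is the case $p=-1$. Two other members of this family are known. For positive densities with finite variance, $E\rho_X$ is the largest covariance that $X$ can have with a standard normal variable, and the case $p=1$ is essentially the inequality of Tanaka (1973). When the entropies are finite, the argument applies also to the geometric mean, $p=0$. Since $E\log\rho_X=-\int f\log f-\frac12\log(2\pi e)$, this case is the entropy power inequality of Shannon and Stam.

The transformation to normal variables was used to prove the latter inequality by Rioul (2017). For $k=2$, (3.3) is a form of the reverse Bobkov inequality; see Barthe and Maurey (2000).

**4. Sums of many errors.** Let $S_k$ be the sum of $k$ independent copies of a variable $X$ with finite variance $\sigma^2$. We shall use Gnedenko's local limit theorem (Petrov (1975), Chapter VII): if some $S_k$ has a bounded density, the densities of the standardized sums converge uniformly to $\varphi$. Since $1/I$ is unbounded, an estimate for the tails is also needed.

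LEMMA 2. *If $X$ and $Y$ are independent with densities bounded by $M$, the density $h$ and distribution function $H$ of $X+Y$ satisfy*

$$h\le2M\,[\min(H,1-H)]^{1/2}.$$

PROOF. Given $s$, we can by continuity choose $a$ so that $P(X\le a)=P(Y\le s-a)=q$, say. Split the convolution integral for $h(s)$ at $a$, and in each part replace one of the densities by $M$. According to the densities replaced, this gives $h(s)\le2Mq$ or $h(s)\le2M(1-q)$. On the other hand, independence implies $H(s)\ge q^2$ and $1-H(s)\ge(1-q)^2$. ∎

THEOREM 2. *Let $X$ have a density and finite variance $\sigma^2$. For the normal scores and all positive integers $j,k$,*

$$V(X)\le\frac{V(S_k)}{k}\le\frac{V(S_{jk})}{jk}\le\sigma^2. \tag{4.1}$$

*If some $S_k$ has a bounded density, then $V(S_k)/k\to\sigma^2$. Otherwise $V(S_k)=0$ for all $k$.*

PROOF. The first two inequalities follow from Theorem 1. If $V(S_k)>0$, the density of $S_k$ is square integrable because $I$ is bounded. Then $S_{2k}$ has a bounded density. This proves the last assertion, and in that case (4.1) is trivial.

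Suppose next that some $S_k$ has a bounded density. Let $h_k$ and $H_k$ belong to the standardized sum, so that

$$[k\sigma^2/V(S_k)]^{1/2}=\int h_k^2/I(H_k)\,dx. \tag{4.2}$$

Divide the terms of the standardized sum into two groups whose sizes differ by at most one. The densities of the two partial sums converge uniformly to the normal density with variance $\frac12$. For large $k$, Lemma 2 therefore applies with $M=1$.

Let $0<\delta<\frac12$. The part of (4.2) in which $\min(H_k,1-H_k)<\delta$ is then at most

$$4\int_0^\delta u^{1/2}/I(u)\,du .$$

This tends to zero with $\delta$, since $I$ is concave and hence $I(u)\ge2\varphi(0)u$ for $u\le\frac12$. The remaining part of (4.2) extends over a subset of a fixed bounded interval, and tends to $1-2\delta$ by bounded convergence. Thus (4.2) tends to 1.

Finally, the second inequality in (4.1) shows that no ratio $V(S_k)/k$ exceeds the limit $\sigma^2$. ∎

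The comparison of the two ends of (4.1) is the Chernoff–Savage inequality, which was not used in the proof. We do not know whether $V(S_k)/k$ is nondecreasing at each step from $k$ to $k+1$. For the entropy power this was proved by Artstein, Ball, Barthe and Naor (2004).

**5. A characterization of the normal scores.** We now return to a general $\Psi$. Let $\mathfrak C$ be the class of distributions with finite variance and a positive, bounded, continuous density. This class is closed under convolution. By $X'$ we denote an independent copy of $X$.

THEOREM 3. *Suppose that*

$$V(X+X')\ge2V(X) \tag{5.1}$$

*whenever the distribution of $X$ belongs to $\mathfrak C$. Then $\Psi$ is normal. If $\Psi$ is symmetric, it is enough to assume (5.1) for the symmetric members of $\mathfrak C$.*

PROOF. Iteration of (5.1) shows that for $k=2,4,8,\dots$ the value of $B$ at the standardized sum of $k$ copies of $X$ is at most $\sigma(X)B(X)$. By the local limit theorem, the corresponding integrands in (2.1) converge pointwise to the function $w$ of (2.3). Fatou's lemma therefore gives

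$$\sigma(X)B(X)\ge W \tag{5.2}$$

throughout $\mathfrak C$. Equality holds for a standard normal variable $Z$.

Let $\gamma$ be a smooth function whose derivative has compact support, and put $X_t=Z+t\gamma(Z)$. For small $|t|$ the distribution of $X_t$ belongs to $\mathfrak C$. Its density at $z+t\gamma(z)$ is $\varphi(z)/(1+t\gamma'(z))$, and its distribution function there is $\Phi(z)$. Using $E\,Z\gamma(Z)=E\,\gamma'(Z)$, we find

$$B(X_t)=\int\frac{w(z)}{1+t\gamma'(z)}\,dz,\qquad\sigma^2(X_t)=1+2t\int\gamma'\varphi\,dz+O(t^2).$$

By (5.2), the derivative of $\sigma(X_t)B(X_t)$ vanishes at $t=0$. This means that

$$\int(W\varphi-w)\,\gamma'\,dz=0 .$$

Since $\gamma'$ is an arbitrary smooth function of compact support, $w=W\varphi$. Hence $J'=W/I$, so that $J=W\Phi^{-1}+\text{const.}$, and $\Psi$ is normal.

If $\Psi$ is symmetric, $w$ is even. It then suffices to use odd functions $\gamma$, for which $X_t$ and the sums of its copies are symmetric. ∎

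A different characterization of the normal distribution, by the efficiency of rank tests relative to their parametric counterparts, was given by Mikulski (1963).

**6. Estimates that cannot be improved by noise.** A much weaker requirement than (1.1) is that $V$ should not decrease when an independent variable is added to the error.

In the next lemma, $L$ is any nonnegative concave function on $[0,1]$ that is positive in the interior, and $B$ is defined by (2.1). If $X$ has density $f$, we write $r=f/L(F)$ where $0<F<1$, and $r=0$ elsewhere. Then $f=rL(F)$ and $B(X)=\int r^2L(F)\,dx$.

LEMMA 3. *Let $L$ be concave, let $B(X)<\infty$, and let $Y$ be any random variable independent of $X$. Let $g$ be related to $X+Y$ as $r$ is to $X$. Then*

$$B(X+Y)+E\int[r(s-Y)-g(s)]^2L(F(s-Y))\,ds\ \le\ B(X). \tag{6.1}$$

PROOF. The sum has density $h(s)=Ef(s-Y)$ and distribution function $H(s)=EF(s-Y)$. By concavity, $E\,L(F(s-Y))\le L(H(s))$. Expanding the square and using $g^2L(H)=gh$, we obtain for almost all $s$

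$$E\big\{[r(s-Y)-g(s)]^2L(F(s-Y))\big\}\le E\big\{r^2(s-Y)L(F(s-Y))\big\}-g(s)h(s).$$

Transposing the last term and integrating gives (6.1). ∎

The function $L=1/J'$ is concave on $(0,1)$ if and only if $\Psi$ has a log-concave density; see Bobkov (1996). It remains concave on $[0,1]$ if we put $L(0)=L(1)=0$.

THEOREM 4. *In order that $V(X+Y)\ge V(X)$ for every $X$ with a density and every $Y$ independent of $X$, it is necessary and sufficient that $\Psi$ be strongly unimodal.*

PROOF. Sufficiency follows from Lemma 3.

Suppose that $L$ is not concave. Since it is continuous, there are $0<a<b<1$ such that, with $c=(a+b)/2$,

$$A:=\tfrac12[L(a)+L(b)]>L(c).$$

Choose a positive integer $K$ with $A/L(c)>1+1/(2K)$. For integers $j\ge0$ put $u_j=b$ and $t_j=(1-j/K)_+$. For $j<0$ put $u_j=a$ and $t_j=t_{-1-j}$. Let $\alpha_j=t_jL(u_j)$; this vanishes unless $-K\le j<K$.

For small $\eta>0$, let the distribution of $X$ consist of the following parts:

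(i) the lower tail of mass $a$ of the standard normal distribution, translated to lie to the left of $-K-1$, and its upper tail of mass $1-b$, translated to lie to the right of $K+1$;

(ii) for each $j$, a mass $\eta\alpha_j$ spread uniformly over $(j,j+\eta^3)$;

(iii) the remaining mass $b-a-\eta\sum\alpha_j$, spread uniformly over $(-\frac12,-\frac14)$.

Part (i) contributes at most $W$ to $B(X)$, and the contribution of part (iii) stays bounded as $\eta\to0$. For $-K-1\le j\le K$, on the interval $(j,j+\eta^3)$ we have $f=\alpha_j/\eta^2$ and $F=u_j+O(\eta)$. Consequently

$$\lim_{\eta\to0}\eta B(X)=\sum_j\frac12\left[\frac{\alpha_j^2}{L(u_j)}+\frac{\alpha_{j-1}^2}{L(u_{j-1})}\right]. \tag{6.2}$$

Let $Y$ take the values 0 and 1 with probability $\frac12$ each. Retaining only the intervals $(j,j+\eta^3)$ in the integral for $B(X+Y)$, we find

$$\liminf_{\eta\to0}\eta B(X+Y)\ge\sum_j\frac{[(\alpha_j+\alpha_{j-1})/2]^2}{L((u_j+u_{j-1})/2)}. \tag{6.3}$$

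Subtract the $j$th term of (6.2) from that of (6.3). For $j=0$ the difference is $A^2/L(c)-A$. For $j\ne0$ we have $u_j=u_{j-1}$, and the difference is $-L(u_j)(t_j-t_{j-1})^2/4$. The sum of all the differences is therefore

$$A\,[A/L(c)-1-1/(2K)]>0 .$$

Thus $V(X+Y)<V(X)$ for small $\eta$. ∎

The noise in this example can be given a density. By Fatou's lemma, the strict inequality persists when a sufficiently small independent uniform variable is added to $Y$.

**7. A bound for strongly unimodal scores.** The scores singled out by Theorem 4 in fact satisfy (1.1) up to a factor that depends neither on the scores nor on the number of components.

THEOREM 5. *If $\Psi$ is strongly unimodal and $X_1,\dots,X_k$ are independent variables with densities, then*

$$V(X_1+\cdots+X_k)\ge10^{-6}\sum V(X_i).$$

No attempt has been made to find a good constant. We shall first treat the linear functions $L(u)=\varepsilon+u$, and then use the fact that $B$ is linear in $1/L$. The first step is a one-sided inequality of the type introduced by Nash (1958). Its proof follows the familiar argument for Cheeger's inequality; compare Lawler and Sokal (1988).

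LEMMA 4. *Let $Y,Y'$ be independent with a common density whose square has integral at most $M$, and put $D=|Y-Y'|$. For a nonnegative function $v$ that is integrable and square integrable, let*

$$G(v)=E\int[v(x)-v(x+D)]_+^2\,dx .$$

*Then for every $\ell\ge1/(2M)$,*

$$\int v^2\le64M^2\ell^2G(v)+\frac2\ell\Big(\int v\Big)^2. \tag{7.1}$$

PROOF. The density $q$ of $Y-Y'$ is bounded by $M$. Let $A$ be a set of Lebesgue measure $|A|\le\ell$. Riesz's rearrangement inequality (Lieb and Loss (2001), Theorem 3.7) states that $\iint1_A(x)q(y-x)1_A(y)\,dx\,dy$ is not decreased when the three functions are replaced by their symmetric decreasing rearrangements. The rearrangement $q^*$ is again a density bounded by $M$. Since $|A\cap(A-y)|$ is even in $y$, it follows that

$$E\,|A\cap(A-D)|\le\int q^*(y)(|A|-|y|)_+\,dy\le M\int_{|y|\le1/(2M)}(|A|-|y|)_+\,dy .$$

Hence

$$E\,|A\setminus(A-D)|\ge M\int_{|y|\le1/(2M)}\min(|A|,|y|)\,dy\ge\tfrac12\min\Big(|A|,\frac1{2M}\Big)\ge\frac{|A|}{4M\ell}. \tag{7.2}$$

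Put $\theta=\ell^{-1}\int v$ and $v_0=(v-\theta)_+$. The sets $\{v_0^2>s\}$, $s>0$, have measure at most $\ell$. Applying (7.2) to them and integrating over $s$, we get

$$\frac1{4M\ell}\int v_0^2\le E\int[v_0^2(x)-v_0^2(x+D)]_+\,dx\le2E\int v_0(x)[v(x)-v(x+D)]_+\,dx .$$

The Schwarz inequality now gives $\int v_0^2\le64M^2\ell^2G(v)$. Since $v^2\le v_0^2+2\theta v$, this proves (7.1). ∎

LEMMA 5. *Let $B$ be defined by (2.1) with $L(u)=\varepsilon+u$ or $L(u)=\varepsilon+1-u$, where $0\le\varepsilon\le1$. Let $S$ be the sum of independent variables $X_i$ with densities, and let $a_i\ge0$, $\sum a_i^2=1$. Then, with $C=13824$,*

$$B(S)\le C^{1/2}\sum_{a_i>0}a_i^3B(X_i). \tag{7.3}$$

PROOF. A change of sign of all the variables interchanges the two forms of $L$, so we may take $L(u)=\varepsilon+u$. We first show that if $X,Y$ are independent and $B(X)\le B(Y)<\infty$, then

$$B^{-2}(X+Y)\ge B^{-2}(X)+C^{-1}B^{-2}(Y). \tag{7.4}$$

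Let $d=B(X)-B(X+Y)$. Write (6.1) for $Y$ and for an independent copy $Y'$, and take the average. Replace the weights $L(F(s-Y))$ and $L(F(s-Y'))$ by the smaller of the two, and use $(\alpha-g)^2+(\beta-g)^2\ge\frac12(\alpha-\beta)^2$. The substitution $x=s-\max(Y,Y')$ then gives

$$4d\ge E\int[r(x)-r(x+D)]^2\,(\varepsilon+F(x))\,dx. \tag{7.5}$$

Let $\nu$ be the measure on $[-\infty,\infty)$ consisting of the distribution of $X$ and a mass $\varepsilon$ at $-\infty$. Thus $\nu\{t:t<x\}=\varepsilon+F(x)$. Put $v_t(x)=r(x)$ for $x>t$, and $v_t(x)=0$ otherwise. Since $D\ge0$,

$$G(v_t)=E\int_t^\infty[r(x)-r(x+D)]_+^2\,dx .$$

It follows from Fubini's theorem and (7.5) that

$$\int\Big(\int v_t^2\Big)d\nu(t)=B(X),\qquad\int G(v_t)\,d\nu(t)\le4d .$$

Furthermore $\int v_t=\log[(1+\varepsilon)/(\varepsilon+F(t))]$, so that

$$\int\Big(\int v_t\Big)^2d\nu(t)=\varepsilon\log^2\frac{1+\varepsilon}{\varepsilon}+\int_0^1\log^2\frac{1+\varepsilon}{\varepsilon+u}\,du=2-2\varepsilon\log\frac{1+\varepsilon}\varepsilon\le\frac2{1+\varepsilon}.$$

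Here the terms with the factor $\varepsilon$ are omitted when $\varepsilon=0$.

Since $L\le1+\varepsilon$, Lemma 4 applies with $M=(1+\varepsilon)B(Y)$. Take $\ell=6/[(1+\varepsilon)B(X)]$, which is permissible because $M\ell=6B(Y)/B(X)\ge6$. Applying (7.1) to $v_t$ and integrating with respect to $\nu$, we obtain

$$B(X)\le9216\,\frac{B^2(Y)}{B^2(X)}\,d+\frac23B(X).$$

Thus $2d/B^3(X)\ge1/[CB^2(Y)]$. By the convexity of $x^{-2}$, we also have $B^{-2}(X+Y)\ge B^{-2}(X)+2d/B^3(X)$. This proves (7.4).

Now number the $X_i$ so that $B(X_1)$ is smallest. We may assume it finite. By Lemma 3, the value of $B$ at each partial sum is at most $B(X_1)$. Add the remaining terms one at a time, using (7.4) when $B(X_i)$ is finite and Lemma 3 when it is not. This gives $B^{-2}(S)\ge C^{-1}\sum B^{-2}(X_i)$. Finally, the convexity of $x^{-1/2}$, used with the weights $a_i^2$, shows that

$$\Big[\sum B^{-2}(X_i)\Big]^{-1/2}\le\sum_{a_i>0}a_i^3B(X_i),$$

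and (7.3) follows. ∎

The next lemma adapts a standard representation of quasi-concave functions from interpolation theory; see Bergh and Löfström (1976), Chapter 5.

LEMMA 6. *If $L$ is positive and concave on $(0,1)$, there are finite measures $\mu_1,\mu_2$ on $[0,1]$ such that*

$$\frac1{2L(u)}\le\int\frac{d\mu_1(\varepsilon)}{\varepsilon+u}+\int\frac{d\mu_2(\varepsilon)}{\varepsilon+1-u}\le\frac4{L(u)}\qquad(0<u<1). \tag{7.6}$$

PROOF. The functions $L_1(u)=\sup_{t\le u}L(t)$ and $L_2(u)=\sup_{t\ge u}L(t)$ are concave and monotone, and $L=\min(L_1,L_2)$. The function $\kappa(u)=u/L_1(u)$ is nondecreasing, while $\kappa(u)/u$ is nonincreasing. Hence

$$\bar\kappa(u)=\inf_{0<t<1}\kappa(t)(1+u/t)$$

satisfies $\kappa\le\bar\kappa\le2\kappa$. Being bounded, nonnegative, nondecreasing and concave, it has the representation

$$\bar\kappa(u)=\int\min(1,u/\varepsilon)\,d\mu_1(\varepsilon).$$

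Here $\mu_1$ has masses $\bar\kappa(0+)$ at 0 and $\bar\kappa'(1-)$ at 1, and equals $-\varepsilon\,d\bar\kappa'(\varepsilon)$ in between.

Since $u/(\varepsilon+u)$ lies between $\frac12\min(1,u/\varepsilon)$ and $\min(1,u/\varepsilon)$, the first integral in (7.6) lies between $1/(2L_1)$ and $2/L_1$. Treat $L_2(1-u)$ in the same way, and add. ∎

PROOF OF THEOREM 5. Integrate the two forms of (7.3) with respect to $\mu_1$ and $\mu_2$, and add. By (7.6), the functional $B$ belonging to $\Psi$ satisfies

$$B(S)\le8C^{1/2}\sum_{a_i>0}a_i^3B(X_i).$$

We may assume that some $B(X_i)$ is finite. Taking $a_i$ proportional to $1/B(X_i)$ gives $V(S)\ge(64C)^{-1}\sum V(X_i)$, and $64C=884736<10^6$. ∎

**8. Grouping and pairing.** We conclude with two statistical consequences. In both, the limit theorems are assumed to apply to the distributions involved.

Suppose first that each sample is divided into groups of a fixed size $k$, and that the estimate of shift is computed from the group means. There are $N/k$ means, with errors distributed as $S_k/k$. In (2.2), $V(X)$ is therefore replaced by $V(S_k)/k$. By Theorem 1, such averaging never improves the normal scores estimate. For $k\ge2$ it makes the estimate strictly worse, unless the errors are normal or $V(S_k)=0$. By Theorem 2, for errors with finite variance and bounded density, the asymptotic variance tends to that of the classical estimate as $k\to\infty$. For any other $\Psi$, Theorem 3 provides an error distribution for which averaging in pairs is an improvement.

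Suppose next that $m=n$ and that $\Psi$ is symmetric. The two independent samples can then be paired at random, and the one-sample estimate of Hodges and Lehmann can be applied to the $n$ differences, which are symmetric about $\Delta$. The corresponding comparison of the two Wilcoxon tests was studied by Hollander (1967). The asymptotic variance of the one-sample estimate is given by the same functional (Huber (1981), Chapter 3). The paired and unpaired estimates thus have the asymptotic variances

$$V(X-X')/n\qquad\text{and}\qquad2V(X)/n.$$

For the classical estimate, pairing makes no difference. For the normal scores $V(-X)=V(X)$, and Theorem 1 shows that random pairing is never an advantage. It is a strict disadvantage unless the errors are normal or both variances vanish. For every other symmetric $\Psi$, Theorem 3 shows that it is an advantage at some symmetric error distribution.

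As an example, take the Wilcoxon scores and the density $f(x)=\frac34(1-x^2)_+$, which is least favorable for these scores (Hodges and Lehmann (1956)). Here $\int f^2=3/5$ and $\int(f*f)^2=167/385$. The ratio of the paired to the unpaired variance is therefore $\frac12(231/167)^2$, or about $.957$.
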